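# What the Server Alone Can Do About Federation Bias: Minimax Aggregation of Private Local M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

One round of `FedAvg` has a bias that does not shrink as clients are added. The usual remedies change what the clients compute. We ask how much of this bias the server can remove by itself, given only the privatized local M-estimators and the client sample sizes. The answer depends on how unequal the sizes are. For sufficiently smooth losses in fixed dimension, we determine the minimax risk over all aggregation rules, up to constants, for arbitrary profiles of client sizes. It is attained by `FedSize`, an average with signed weights. When only the Hessian is Lipschitz, no weighted average improves on the bias of `FedAvg` by more than a logarithm, but a nonlinear rule, `FedSlope`, does. In one dimension it attains the centralized rate with up to $N^{3/4}$ clients, where $N$ is the total sample size. In dimension $d\ge2$, with $m\ge n$ clients whose unequal sizes are of order $n$, it attains the rate $n^{-2}(n/m)^{4/(d+6)}$ over a polynomial range of $m$. We prove that this rate is optimal.

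## 1 Introduction

In the simplest form of federated learning, each client fits a model locally and the server averages the fits (McMahan et al., 2017). Suppose that $m$ clients hold about $n$ observations each, with $N$ in total. Averaging reduces the variance to order $1/N$ but leaves a squared bias of order $n^{-2}$. The centralized rate is therefore lost once $m\gg N^{1/2}$.

Auddy, Peng and Paul (2026) quantify this *federation bias* under Gaussian differential privacy, allowing unequal client sizes $n_1,\dots,n_m$. Their method `FedNewton` restores the centralized rate for $m\lesssim N^{2/3}$, using a second round in which each client inverts a Hessian. Their lower bound allows arbitrary private messages and contains no bias term. It does not say whether the bias is caused by the messages of `FedAvg` or by the way they are combined.

This paper keeps the messages fixed and optimizes over the server. **What is the best accuracy obtainable from the privatized local fits alone?** The question matters whenever client software cannot be changed, or the fits have already been released and the privacy budget is spent.

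Our first contribution is an answer for losses with a Lipschitz $s$th derivative when $m\le n^{s-1}$. For comparable sizes and a constant privacy level, the minimax mean squared error (MSE) over all server rules is
$$
\mathcal R_s\asymp \frac1N+\sum_{j=1}^{s}\min\Big\{\frac1{N\delta_j^2},\ \frac1{n^{2j}}\Big\},
\qquad
\delta_j^2=\min_{\substack{P\text{ monic}\\ \deg P=j}}\ \frac1m\sum_{i=1}^mP(n_i/n)^2. \tag{1}
$$
Here $\delta_1$ is essentially the coefficient of variation of the sizes, and $\delta_j=0$ exactly when there are at most $j$ distinct sizes. The table evaluates (1) in four cases. The worst-case MSE of `FedAvg` is of order $1/N+n^{-2}$ in all of them.

| Client sizes | Minimax MSE over server rules |
|---|---|
| All equal | $1/N+n^{-2}$ |
| $r$ well-separated values | $1/N+n^{-2r}$ |
| Records assigned to clients at random | between $(nN)^{-2/3}$ and $N^{-2/3}$ |
| Evenly spread over $[n,2n]$ | $1/N$ |

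The main work is in the lower bound. A server might hope to infer the bias from the skewness or other features of the messages. We rule this out by constructing convex problems whose local fits are Gaussian to any prescribed order. Their bias can be any small polynomial in $1/n_i$, simultaneously for all client sizes.

Our second contribution concerns $s=2$, the smoothness assumed by Auddy, Peng and Paul, when $m\ge n$. Here weighted averages fail, and the answer depends on the dimension. For $d=1$, comparing how often large and small clients fall on either side of a pilot estimate gives MSE $1/N+n^{-4}$. For $d\ge2$, no rule attains the centralized rate when $m\gg n$, because the messages do not reveal the Hessian. Unequal sizes still help, and the minimax rate is $n^{-2}(n/m)^{4/(d+6)}$ over a polynomial range of $m$.

The bias of one-shot averaging is analyzed by Zhang, Duchi and Wainwright (2013), Shamir, Srebro and Zhang (2014), and Rosenblatt and Nadler (2016). The first of these papers, and Gu and Chen (2023), reduce it through extra client computation. Tepavčević, Jakovetić and Savić (2026) use side information at the server. Minsker (2019) studies median-type aggregation, with a remainder governed by the Berry–Esseen error. Kuruzov et al. (2026) study bias-cancelling weights for clients with biased gradient oracles. The lower bounds of Salehkaleybar, Sharifnassab and Golestani (2021) and Cai and Li (2026) allow the messages to be redesigned, subject to communication and privacy constraints respectively.

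Several of our tools are classical. Extrapolation in $1/n$ underlies the generalized jackknife (Schucany, Gray and Owen, 1971) and the regression of estimates on their variances in meta-analysis (Stanley and Doucouliagos, 2014). The duality between linear rules and two-point problems follows Donoho (1994), and deconvolution kernels are due to Stefanski and Carroll (1990). To our knowledge, the characterization (1), the constructions behind the lower bounds, and the nonlinear rates are new.

## 2 Background and notations

Client $i$ holds $n_i$ observations, and all observations are i.i.d. from $P$. For a loss $\rho(x,\theta)$ with $\theta\in\mathbb R^d$, let $L_0(\theta)=\mathbb E\rho(X,\theta)$ and let $L_i$ be the empirical loss of client $i$. Their minimizers are $\theta_0$ and $\hat\theta_i$.

Put $n=\min_in_i$ and $N=\sum_in_i$. The sizes are *comparable* if $\max_in_i\le C_0n$. They are *spread* if, in addition, $\delta_1\ge1/C_0$.

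### 2.1 Assumptions

Fix a constant $L\ge1$ and an integer $s\ge2$.

**Assumption 1.** $L^{-1}I\preceq\nabla^2\rho(x,\theta)\preceq LI$ for all $x,\theta$.

**Assumption 2.** $\|\nabla\rho(x,0)\|\le L$ for all $x$, and $\Sigma=\operatorname{Var}(\nabla\rho(X,\theta_0))\succeq L^{-1}I$.

**Assumption 3 (Smoothness).** $\nabla^j\rho(x,\cdot)$ is $L$-Lipschitz for all $x$ and $2\le j\le s$.

Ridge-penalized logistic regression with bounded covariates and nondegenerate $\Sigma$ is an example for every $s$. We write $H=\nabla^2L_0(\theta_0)$ and $V=H^{-1}\Sigma H^{-1}$.

Implicit constants depend only on $d,s,L,C_0$ and an exponent $a$ that bounds the growth of $m$. Throughout, $n$ exceeds a constant of this kind. Lower bounds require $L\ge L_*(d,s,a)$.

### 2.2 Differential privacy

A release is $\mu$-GDP if testing between two datasets that differ in one record is at least as hard as testing $N(0,1)$ against $N(\mu,1)$ (Dong, Roth and Su, 2022). It is $\mu$-fed-GDP if this holds for each client's messages. For $0<\mu\le1$, client $i$ sends
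$$
T_i=\hat\theta_i+\sigma_iZ_i,\qquad \sigma_i=\frac{4L^4}{n_i\mu},\qquad Z_i\sim N(0,I_d). \tag{2}
$$
This is one round of `FedAvg` with local training run to convergence and output perturbation (Chaudhuri, Monteleoni and Sarwate, 2011). Auddy, Peng and Paul instead perturb each local gradient step. Our results are for the messages (2).

**Lemma 2.1 (Privacy guarantee).** *The messages (2) are $\mu$-fed-GDP, and so is every estimator computed from them.*

Let $v_i=n_i^{-1}+(n_i\mu)^{-2}$ and $N_\mu=\sum_iv_i^{-1}$, and assume $N_\mu\ge1$. If $\mu\ge n^{-1/2}$, then $N_\mu\asymp N$. We study
$$
\mathcal R_s=\sup_\rho\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\|\mathcal A(T_1,\dots,T_m)-\theta_0\|^2,
$$
where the suprema are subject to Assumptions 1–3. The rule $\mathcal A$ is arbitrary and may depend on the sizes and on $\rho$. Our algorithms do not use $\rho$.

## 3 Proposed Methods and Theoretical Results

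### 3.1 Signed weights: `FedSize`

For a smooth loss, the bias of $T_i$ is nearly a polynomial in $1/n_i$. The first method estimates the value of $\mathbb ET_i$ at $1/n_i=0$, with a ridge penalty on the remaining coefficients.

> **Algorithm 1 (`FedSize`).**
> 1. Find the polynomial $p(x)=1+p_1x+\dots+p_sx^s$ attaining
> $$\frac1\Lambda=\min_p\Big\{\sum_{i=1}^m\frac{p(1/n_i)^2}{v_i}+\sum_{j=1}^sp_j^2\Big\}. \tag{3}$$
> 2. Return $\sum_iw_iT_i$, where $w_i=\Lambda\,p(1/n_i)/v_i$.

**Theorem 3.1 (Error bound for `FedSize`).** *Under Assumptions 1–3, for arbitrary sizes, the MSE of Algorithm 1 is at most $C\Lambda(1+\sum_in_i^{1-s})$. For comparable sizes,*
$$
\Lambda\asymp\frac1{N_\mu}+\sum_{j=1}^s\min\Big\{\frac1{N_\mu\delta_j^2},\ \frac1{n^{2j}}\Big\}. \tag{4}
$$

**Remark 3.1 (Size profiles).** Let $\mu\ge n^{-1/2}$ and $m\le n^{s-1}$. Suppose there are $r$ comparable sizes, separated by gaps of order $n$, each held by a constant fraction of the clients. Then $\delta_j\asymp1$ for $j<r$ and $\delta_j=0$ otherwise, so $\Lambda\asymp1/N+n^{-2r}$. If many sizes are evenly spread over $[n,2n]$, every $\delta_j$ with $j\le s$ is of order one. The centralized rate is then attained for $m\lesssim N^{1-1/s}$.

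**Remark 3.2 (Random assignment).** In the same setting, assign each record to a uniformly random client, and let $m,n\to\infty$. The sizes are comparable with probability tending to one. Any two standardized sizes converge in all moments to independent normals. By Chebyshev's inequality, the empirical moments of the standardized sizes converge to the Gaussian moments, which gives $\delta_j\asymp n^{-j/2}$. Hence
$$
\Lambda\asymp\max_{0\le j\le s}\min\{n^j/N,\ n^{-2j}\}.
$$
This lies between $(nN)^{-2/3}$ and $N^{-2/3}$. When $N\gg n^3$, even these accidental differences in size give an order-of-magnitude improvement over an equal split.

### 3.2 A nonlinear rule: `FedSlope`

Theorem 3.1 gives no improvement when $s=2$. The second method uses a different effect. Near $\theta_0$, the smoothed density of $\hat\theta_i$ is approximately proportional to
$$
\exp\{-n_i(\theta-\theta_0)^\top V^{-1}(\theta-\theta_0)/2\}
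$$
times a rough factor that is common to all clients. Regressing a local feature of this density on $n_i$ eliminates the rough factor.

Let $K$ be a real, even Schwartz function with $\int K=1$, whose Fourier transform $\widehat K$ is supported in a ball of small radius $c_0=c_0(d,L)$. Put $K_h(y)=h^{-d}K(y/h)$. Let $K_{h,i}$ have Fourier transform $\widehat K(h\xi)e^{\sigma_i^2\|\xi\|^2/2}$, so that $\mathbb EK_{h,i}(y+\sigma_iZ_i)=K_h(y)$.

> **Algorithm 2 (`FedSlope`).**
> 1. Sort the clients by size and deal them cyclically into three folds.
> 2. On the first fold, let $\vartheta$ be the mean of the $T_i$. Let $\hat V$ be the mean of $n_i\{(T_i-\vartheta)(T_i-\vartheta)^\top-\sigma_i^2I\}$, with its eigenvalues clipped to the range that Assumptions 1–2 allow for $V$.
> 3. On the next fold, if $d=1$, set
> $$h=\frac1{n\mu},\qquad Y_i=\sqrt{2\pi n_i}\int_0^{T_i-\vartheta}K_{h,i}(y)\,dy,\qquad \hat M=\hat V^{1/2}.$$
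> If $d\ge2$, set
> $$h=\frac{(n/m)^{1/(d+6)}}{\sqrt n},\qquad Y_i=-\Big(\frac{2\pi}{n_i}\Big)^{d/2}\nabla K_{h,i}(T_i-\vartheta),\qquad \hat M=(\det\hat V)^{1/2}\,\hat V.$$
> 4. Let $\hat\beta$ be the least squares slope of $Y_i$ on $n_i$ in this fold, fitted with an intercept. Update $\vartheta\leftarrow\vartheta+\hat M\hat\beta$.
> 5. If $d=1$, repeat steps 3–4 on the last fold. Return $\vartheta$.

**Theorem 3.2 (Error bound for `FedSlope`).** *Suppose Assumptions 1–3 hold with $s=2$, the sizes are spread, and $m\ge n$.*

*(a) If $d=1$ and $\mu\ge n^{-1/2}$, the MSE of Algorithm 2 is at most $C\{1/N+(n\mu)^{-4}\}$.*

*(b) If $d\ge2$, $\mu\ge n^{-1/4}$, and $m\le n^a$ for a fixed $a<(d+10)/4$, the MSE is at most $Cn^{-2}(n/m)^{4/(d+6)}$.*

### 3.3 Lower bounds

**Theorem 3.3 (Minimax lower bound for arbitrary sizes).** *If $\sum_in_i^{-a}\le1$ for a fixed $a$, then $\mathcal R_s\gtrsim\Lambda\ge1/N_\mu$. Consequently,*
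$$
\mathcal R_s\asymp\Lambda\qquad\text{whenever}\qquad\sum_in_i^{1-s}\le1 .
$$

Together with (4), this proves (1). It also shows that `FedAvg` is minimax for equal sizes and any polynomial number of clients. The next theorem shows that the restriction $m\lesssim n^{s-1}$ in (1) is necessary when $d\ge2$.

**Theorem 3.4 (Lower bound for $d\ge2$).** *Let $d\ge2$, let the sizes be comparable, and let $m\ge n^{s-1}$. If $s=2$, assume also that $m\le n^{(d+8)/2}$. Then*
$$
\mathcal R_s\gtrsim n^{-s}\big(n^{s-1}/m\big)^{2s/(2s+d+2)}.
$$

**Theorem 3.5 (Privacy floor and failure of averaging).** *Let $s=2$, $d\ge1$, $\mu\ge n^{-1/2}$ and $m\le n^a$, with comparable sizes.*

*(a) $\mathcal R_2\gtrsim(n\mu)^{-4}/\log^2n$.*

*(b) Every estimator $\sum_iw_iT_i$ with deterministic real weights has worst-case MSE at least $cn^{-2}/\log^2n$.*

**Remark 3.3 (Optimality of `FedSlope`).** The rate in Theorem 3.2(b) is minimax up to constants. Its exponent is that of mode estimation for a three times differentiable density (Tsybakov, 1990). The rate in Theorem 3.2(a) is minimax up to a factor $\log^2n$ in its second term.

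**Remark 3.4 (When the clients must do more).** For $d\ge2$ and $m\gg n^{s-1}$, the bound in Theorem 3.4 is of larger order than $1/N$. In particular, with a Lipschitz Hessian and comparable sizes, no server rule moves the threshold $m\asymp N^{1/2}$. Reaching the centralized rate beyond it requires changing the protocol, as `FedNewton` does.

### 3.4 Communication cost of the methods

Both methods use one upload of $d$ numbers per client. The table compares the guaranteed range of $m$ for the centralized rate at constant $\mu$. The `FedNewton` row is from Auddy, Peng and Paul (2026), with logarithms omitted.

| Method | Rounds | Requirements | Range of $m$ |
|---|---|---|---|
| `FedAvg` | 1 | $s=2$ | $N^{1/2}$ |
| `FedNewton` | 2 | $s=2$, local Hessians | $N^{2/3}$ |
| `FedSlope` | 1 | $s=2$, $d=1$, spread sizes | $N^{3/4}$ |
| `FedSize` | 1 | smoothness $s$, evenly spread sizes | $N^{1-1/s}$ |

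## 4 Conclusion

Variation in client sizes determines how much federation bias a server can remove. For smooth losses, signed weights use this variation optimally. With only a Lipschitz Hessian, nonlinear rules are necessary, and dimension one differs from all higher dimensions.

We have not tracked the dependence of constants on $d$. For $d\ge2$, we match Theorem 3.4 beyond $m\asymp n^{s-1}$ only when $s=2$ and in the range of Theorem 3.2(b). The remaining cases are open.

## References

- Auddy, A., Peng, X. and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.
- Cai, T. T. and Li, Y. (2026). A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR* 12.
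- Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *JRSS B* 84.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *JMLR* 24.
- Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.
- Kuruzov, I., Vishovan, D., Novoselov, K., Dorn, Y., Dvinskikh, D. and Gasnikov, A. (2026). Asking the crowd the right question: bias-cancelling weights for federated learning. arXiv:2610.04671.
- McMahan, B., Moore, E., Ramage, D., Hampson, S. and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Statist.* 13.
- Petrov, V. (1975). *Sums of Independent Random Variables*. Springer.
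- Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5.
- Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR* 22.
- Schucany, W., Gray, H. and Owen, D. (1971). On bias reduction in estimation. *JASA* 66.
- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Stanley, T. and Doucouliagos, H. (2014). Meta-regression approximations to reduce publication selection bias. *Research Synthesis Methods* 5.
- Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Tepavčević, P., Jakovetić, D. and Savić, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.
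- Tsybakov, A. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* 26.
- Withers, C. (1984). Asymptotic expansions for distributions and quantiles with power series cumulants. *JRSS B* 46.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.

## Appendix A Proofs of Lemmas and Theorems

### A.1 Additional definitions and lemmas

For a generic client of size $\nu$, write $L_\nu$ for its empirical loss and $\hat\theta$ for its fit.

**Lemma A.1 (Bias expansion).** *For each fixed $k$, $\mathbb E\|\hat\theta-\theta_0\|^k\lesssim\nu^{-k/2}$. Moreover,*
$$
\mathbb E\hat\theta-\theta_0=\sum_{j=1}^sb_j\nu^{-j}+O(\nu^{-s/2}),
$$
*where the $b_j$ are bounded and do not depend on $\nu$.*

*Proof.* The first claim follows from $\|\hat\theta-\theta_0\|\le L\|\nabla L_\nu(\theta_0)\|$.

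Let $\Delta$ collect the entries of $\nabla^j(L_\nu-L_0)(\theta_0)$ for $1\le j\le s$. It is a mean of bounded, centered i.i.d. vectors. By the implicit function theorem, for $\|\Delta\|\le c$ the Taylor polynomial of $\nabla L_\nu$ of degree $s-1$ at $\theta_0$ has a zero $\theta_0+\Gamma(\Delta)$. The map $\Gamma$ has bounded derivatives, does not depend on $\nu$, and vanishes at $0$.

Assumption 3 gives $\|\nabla L_\nu(\theta_0+\Gamma(\Delta))\|\lesssim\|\Delta\|^s$. Strong convexity then gives
$$
\hat\theta-\theta_0=\Pi(\Delta)+O(\|\Delta\|^s),
$$
where $\Pi$ is the Taylor polynomial of $\Gamma$ of degree $s-1$. This also holds for $\|\Delta\|>c$, since all quantities are bounded. Finally, the mean of a monomial of degree $k\ge1$ in $\Delta$ is a polynomial in $1/\nu$ of degree less than $k$, with no constant term. ∎

We use the Edgeworth expansion (Petrov, 1975, Ch. VI) in its Cornish–Fisher normalizing form (Withers, 1984; Hall, 1992, §2.5).

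**Proposition A.2.** *Fix $r\ge1$. Consider laws with mean $0$, variance $1$, uniformly bounded supports and uniformly bounded densities. If $\bar X$ is the mean of $\nu$ draws, then, uniformly over these laws and over $|z|\le2\log\nu$,*
$$
\mathbb P(\sqrt\nu\bar X\le z)=\Phi\Big(z+\sum_{l=1}^{2r-1}\nu^{-l/2}h_l(z)\Big)+O(\nu^{-r}).
$$
*The polynomial $h_l$ has degree at most $l+1$ and the parity of $l+1$. Its coefficients are polynomials, without constant term, in the cumulants $\gamma_3,\dots,\gamma_{l+2}$. Its linear part in the cumulants is $-\gamma_{l+2}\mathrm{He}_{l+1}(z)/(l+2)!$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial.*

**Lemma A.3 (Every small bias polynomial occurs).** *Let $d=1$ and fix $r\ge s$. There are $\varepsilon_0>0$ and a single loss with the following property. For every $|\theta_0|\le1$ and every $b(x)=\sum_{j=1}^sb_jx^j$ with $\sum_jb_j^2\le\varepsilon_0^2$, some $P$ satisfying Assumptions 1–3 has minimizer $\theta_0$ and, for all $\nu$,*
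$$
\sup_t\big|\mathbb P(\hat\theta\le t)-\Phi\big(\sqrt\nu\{t-\theta_0-b(1/\nu)\}\big)\big|\le C\nu^{-r}. \tag{5}
$$

*Proof.* In one dimension, $\mathbb P(\hat\theta\le t)$ depends only on the law of the gradient at $t$. We choose that law separately for each $t$.

*Step 1: a family of laws.* For $\gamma=(\gamma_1,\gamma_3,\dots,\gamma_{2r+1})$ near $0$, we construct a density $f_\gamma$ with these odd cumulants, variance $1$, and vanishing even cumulants of orders $4,\dots,2r$.

Truncate the standard normal density to $[-A,A]$. Correct its moments of orders $0,\dots,2r+1$ by adding a combination of functions in $C_c^\infty(-1,1)$ biorthogonal to the monomials. For $A$ large and $\gamma$ small, the correction is small. Thus $f_\gamma$ is smooth and bounded below on $[-A,A]$. Its quantile function $Q(u;\gamma)$ is smooth in $\gamma$, uniformly in $u\in[0,1]$.

*Step 2: choosing the cumulants.* Substitute $z=\sqrt\nu\,y$ in Proposition A.2. A monomial $\nu^{-l/2}z^k$ becomes $\sqrt\nu\,y^k\nu^{-j}$ with $j=(l+1-k)/2$. By the degree and parity statements, $j\in\{0,\dots,r\}$. The argument of $\Phi$ is therefore
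$$
\sqrt\nu\sum_{j=0}^r\nu^{-j}S_j(y;\gamma)
$$
for polynomials $S_j$, with $S_0(y;\gamma)=y+O(y^2)$. At $\gamma=0$ we have $S_0=y$ and $S_j=0$ for $j\ge1$.

Set $b_j=0$ for $j>s$, and consider the following $r+1$ equations in $\gamma$:
$$
S_0(t-\gamma_1;\gamma)=t,\qquad S_j(t-\gamma_1;\gamma)=-b_j\quad(1\le j\le r). \tag{6}
$$
At $(t,b,\gamma)=0$ their Jacobian in $\gamma$ is diagonal, with nonzero entries $-1$ and $-\mathrm{He}_{2j}(0)/(2j+1)!$. There is thus a unique smooth solution $\gamma(t,b)$ near the origin. Uniqueness gives $\gamma(t,0)=0$, and the first equation gives $\gamma_1(0,b)=0$.

Multiply the solution by a fixed smooth cutoff in $t$ that equals $1$ near $0$. The result, still denoted $\gamma(t,b)$, is defined for all $t$. It and each of its $t$-derivatives are $O(\|b\|)$.

*Step 3: the loss.* An observation is a triple $(u,\theta_0,b)$, and the loss has derivative
$$
\rho'\big((u,\theta_0,b),\theta\big)=\theta-\theta_0-Q\big(u;\gamma(\theta-\theta_0,b)\big).
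$$
Under $P$, the entry $u$ is uniform and the other entries are constant. For small $\varepsilon_0$ we have $\rho''\in[1/2,3/2]$, and Assumptions 1–3 hold with $\Sigma=1$. Since $\gamma_1(0,b)=0$, the population minimizer is $\theta_0$.

By convexity, $\hat\theta\le\theta_0+t$ exactly when $L_\nu'(\theta_0+t)\ge0$. This is the event that a mean of $\nu$ draws from $f_{\gamma(t,b)}$ is at most $t$. Proposition A.2 and (6) give the required approximation for $|t|\le\nu^{-1/2}\log\nu$ and large $\nu$. Monotonicity extends it to all $t$, and enlarging $C$ covers small $\nu$. ∎

For the next lemma, let $n\le\nu\le C_0n$ and translate the parameter so that $\theta_0=0$. Define
$$
G=-H^{-1}\nabla L_\nu(0),\qquad J=H^{-1}\nabla^2L_\nu(0)-I.
$$
Both are means of bounded, centered i.i.d. terms. Assumption 1 gives $\|\hat\theta\|\asymp\|G\|$ for every sample.

Let $g$ be one summand of $G$. It has covariance $V$. Choose $c_0$ small enough that its characteristic function $\chi$ satisfies $|\chi(\xi)|\le e^{-c\|\xi\|^2}$ and $|\chi(\xi)-1|\le1/2$ for $\|\xi\|\le2c_0$.

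The vector $G$ may have no density, so we smooth it. Let $\kappa$ be an even Schwartz function with $\widehat\kappa=1$ on the ball of radius $c_0$ and $\widehat\kappa=0$ outside radius $2c_0$. Put $\kappa_\nu(y)=\nu^d\kappa(\nu y)$. For a random weight $\omega$, let $f_\omega(z)=\nu^{-d/2}\mathbb E[\omega\,\kappa_\nu(z/\sqrt\nu-G)]$. Then
$$
\mathbb E[\omega\,(F*\kappa_\nu)(G)]=\nu^{d/2}\int F(y)f_\omega(\sqrt\nu\,y)\,dy. \tag{7}
$$
If $h\ge1/n$, then $F*\kappa_\nu=F$ whenever $F$ is a polynomial times a translate of $K_h$ or of one of its derivatives. We call such functions *band-limited*.

**Lemma A.4 (Local expansions).** *Let $\varphi_V$ be the $N(0,V)$ density. The following hold, with remainders bounded in $C^1(\mathbb R^d)$.*

1. *$f_1=\varphi_V(1+\nu^{-1/2}\pi_3)+O(1/\nu)$, where $\pi_3$ is an odd polynomial of degree at most three.*
2. *If $\omega$ is an entry of $J$, then $f_\omega=\nu^{-1/2}\varphi_V\pi_1+O(1/\nu)$, where $\pi_1$ is a linear form.*
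3. *If $\omega$ is a product of two entries of $J$, then $f_\omega=O(1/\nu)$.*

*The polynomials have bounded coefficients that do not depend on $\nu$. Moreover, for $h\ge1/n$ and $D>d$, the function $W(y)=(1+\|y\|/h)^{-D}$ satisfies*
$$
\mathbb EW(G)\lesssim(h\sqrt n)^d. \tag{8}
$$

*Proof.* Put $\zeta=\xi/\sqrt\nu$. For a summand $e$ of an entry of $J$, let
$$
\chi_e(\zeta)=\mathbb E[e\exp(i\zeta^\top g)]=i\zeta^\top\mathbb E[eg]+O(\|\zeta\|^2).
$$
The three Fourier transforms are $\widehat\kappa(\zeta)$ times, respectively,
$$
\chi^\nu,\qquad \chi^{\nu-1}\chi_e,\qquad \nu^{-1}\chi^{\nu-1}\mathbb E[ee'\exp(i\zeta^\top g)]+(1-\nu^{-1})\chi^{\nu-2}\chi_e\chi_{e'}.
$$
Expanding $\log\chi$ to third order gives the stated leading terms. The errors are at most $\nu^{-1}e^{-c\|\xi\|^2}$ times a polynomial in $\|\xi\|$. Fourier inversion proves 1–3.

For (8), apply the same bound on $|\chi|^\nu$ to a nonnegative kernel that is positive at $0$ and has Fourier support in the ball of radius $c_0$. This gives $\sup_y\mathbb P(\|G-y\|\le1/n)\lesssim n^{-d/2}$. By covering, $\mathbb P(\|G\|\le t)\lesssim(t\sqrt n)^d$ for $t\ge1/n$. Summing over dyadic shells finishes the proof. ∎

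### A.2 Proof of results in the main paper

**Proof of Lemma 2.1.** Every local fit has norm at most $L^2$. On that ball, every gradient has norm at most $2L^3$. By strong convexity, replacing one record moves $\hat\theta_i$ by at most $4L^4/n_i$. Gaussian noise with standard deviation equal to this sensitivity divided by $\mu$ gives $\mu$-GDP, which post-processing preserves (Dong, Roth and Su, 2022). ∎

**Proof of Theorem 3.1.** Stationarity in (3) gives $\sum_ip(1/n_i)n_i^{-j}/v_i=-p_j$ for $1\le j\le s$. Substituting this into (3) gives $1/\Lambda=\sum_ip(1/n_i)/v_i$. Hence
$$
\sum_iw_i=1,\qquad \sum_iw_i^2v_i+\sum_{j=1}^s\Big(\sum_iw_in_i^{-j}\Big)^2=\Lambda.
$$
By Lemma A.1, the variance and the squared polynomial part of the bias are $O(\Lambda)$. Since $1/v_i\le n_i$, the squared remainder is bounded by a constant times
$$
\Big(\sum_i|w_i|n_i^{-s/2}\Big)^2\le\sum_iw_i^2v_i\sum_i\frac{n_i^{-s}}{v_i}\le\Lambda\sum_in_i^{1-s}.
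$$

For (4), put $t_i=n/n_i\in[1/C_0,1]$ and note that $1/v_i\asymp N_\mu/m$. Let $P_j$ be the monic orthogonal polynomials of the empirical law of the $t_i$. When $j$ is at least the number of distinct sizes, take $P_j$ to vanish at every $t_i$ and put its remaining zeros at $1$.

All zeros of $P_j$ lie in $[1/C_0,1]$, so its coefficients are bounded and $|P_j(0)|\asymp1$. Also $m^{-1}\sum_iP_j(t_i)^2\asymp\delta_j^2$. Indeed, the minimizing monic polynomials in the variables $t_i$ and $1/t_i$ can both be taken with zeros in the convex hull of their points, and $|t-z|\asymp|1/t-1/z|$ on $[1/C_0,1]$.

Write $p(t/n)=\sum_{j=0}^sc_jP_j(t)$. Each $p_jn^{-j}$ is a bounded linear combination of $c_j,\dots,c_s$. Conversely, each $c_j$ is a bounded linear combination of the $p_ln^{-l}$ with $l\ge j$. The objective in (3) is therefore of order $\sum_j\alpha_jc_j^2$, where
$$
\alpha_0=N_\mu,\qquad \alpha_j=N_\mu\delta_j^2+n^{2j}\quad(j\ge1).
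$$
The minimum of this sum subject to $\sum_jc_jP_j(0)=1$ is $(\sum_jP_j(0)^2/\alpha_j)^{-1}$. This proves (4). ∎

**Proof of Theorem 3.2.** The algorithm is translation equivariant, so take $\theta_0=0$. In both cases $1/n\le h\le n^{-1/2}$ and $\sigma_i\lesssim h$. Thus the functions $h^dK_{h,i}(h\,\cdot)$ have uniformly bounded Schwartz seminorms.

The size distribution in each fold is within Kolmogorov distance $O(1/m)$ of the overall one, so its variance is of order $n^2$. The coefficients of the $Y_i$ in $\hat\beta$ are therefore $O(1/(mn))$.

Let $M$ be defined as $\hat M$ with $V$ in place of $\hat V$. We have $\hat\theta=G+O(\|J\|\|G\|+\|G\|^2)$. With Lemma A.1 and $m\ge n$, this shows that the pilot satisfies
$$
\vartheta=O(1/n),\qquad \hat M-M=O(n^{-1/2})\qquad\text{in every }L^k. \tag{9}
$$

Condition on the folds already used. We will show that
$$
\mathbb EY_i=A-n_iM^{-1}\vartheta+O(nh^2), \tag{10}
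$$
where $A$ does not depend on $i$. In proving (10), we allow constants to contain a fixed power of $1+n\|\vartheta\|$. The exponent $D$ of $W$ is large and may decrease from line to line. Write $\nu=n_i$.

*Proof of (10) for $d\ge2$.* Here $h\ge n^{-3/4+\epsilon}$ for some fixed $\epsilon>0$. Let $F(y)=-\nabla K_h(y-\vartheta)$. Then
$$
\mathbb EY_i=(2\pi/\nu)^{d/2}\,\mathbb EF(\hat\theta),\qquad \|\nabla^jF\|\lesssim h^{-d-1-j}W.
$$
By (8), an error $\eta h^{-d-1}W(G)$ in $F(\hat\theta)$ changes $\mathbb EY_i$ by $O(\eta/h)$. Such an error is admissible if $\eta\lesssim nh^3$.

Let $q(\theta)=H^{-1}\nabla L_0(\theta)-\theta$. It has a Lipschitz derivative, and $q(0)=0$ and $\nabla q(0)=0$. The estimating equation is
$$
(I+J)\hat\theta+q(\hat\theta)+R(\hat\theta)=G,
$$
where $R(\theta)$ is Lipschitz and is a mean of centered i.i.d. terms bounded by $C\|\theta\|^2$.

Put $\ell=\log n$ and apply Hoeffding's inequality on a net of mesh $n^{-3}$. Outside an event of superpolynomially small probability, which contributes negligibly,
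$$
\|G\|,\|J\|\le\frac{\ell}{\sqrt n},\qquad \|R(\theta)\|\lesssim\frac{\ell\|\theta\|^2}{\sqrt n}+n^{-3}\quad\text{for all }\|\theta\|\le2L^2.
$$
Solving the estimating equation gives
$$
\hat\theta=G-JG+J^2G-q(G)+O\Big(\|G\|^3+\frac{\ell\|G\|^2}{\sqrt n}+\frac{\ell^3\|G\|}{n^{3/2}}+n^{-3}\Big).
$$
Taylor's theorem now yields
$$
F(\hat\theta)=F(G)+\nabla F(G)[-JG+J^2G-q(G)]+\tfrac12\nabla^2F(G)[JG,JG]+O(\eta h^{-d-1}W(G)),
$$
where $\eta=h^2+\ell h/\sqrt n+\ell^3n^{-3/2}\lesssim nh^3$.

Apart from the term containing $q$, this expansion multiplies the weights of Lemma A.4 by the functions $F$, $y_k\partial_lF$ and $y_ky_{k'}\partial_l\partial_{l'}F$. These functions are band-limited and bounded by $Ch^{-d-1}W$. They integrate to zero, by integration by parts and $\int F=0$. Applying (7) and Lemma A.4 produces three kinds of contribution to $\mathbb EY_i$.

- **Remainders.** We may subtract the value at $0$ of a remainder that is $O(1/\nu)$ in $C^1$. It then contributes at most $C\int h^{-d-1}W(y)\|y\|\nu^{-1/2}dy\lesssim n^{-1/2}\le nh^2$.
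- **Odd polynomials.** For $\pi_*\in\{\pi_1,\pi_3\}$, the function $\nu^{-1/2}(\varphi_V\pi_*)(\sqrt\nu y)$ is a linear form independent of $\nu$, plus $O(\nu\|y\|^3)$. It contributes a part of $A$, plus $O(nh^2)$.
- **The Gaussian term.** After integration by parts, it contributes
$$
-\nu M^{-1}\int K_h(y-\vartheta)\,y\,e^{-\nu y^\top V^{-1}y/2}\,dy.
$$
The integral vanishes at $\vartheta=0$, and its derivative in $\vartheta$ is $I+O(nh^2)$. The contribution is therefore $-\nu M^{-1}\vartheta+O(nh^2)$.

It remains to treat $F_q(y)=\nabla F(y)[q(y)]$. We have $\|F_q\|\lesssim h^{-d}W$ and, almost everywhere, $\|\nabla^2F_q\|\lesssim h^{-d-2}W$. Since $\kappa$ is even and has integral one,
$$
\|F_q-F_q*\kappa_\nu\|\lesssim n^{-2}h^{-d-2}W.
$$
This is an admissible error, because $n^{-2}/h\le nh^3$. Also $f_1(\sqrt\nu y)=\varphi_V(0)+O(\nu\|y\|^2+\|y\|+1/\nu)$. By (7), the term contributes $-(\det V)^{-1/2}\int F_q+O(nh^2)$, whose leading part does not depend on $\nu$. This proves (10).

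*Proof of (10) for $d=1$.* Let $F(y)=\int_0^{y-\vartheta}K_h$, so that $\mathbb EY_i=\sqrt{2\pi\nu}\,\mathbb EF(\hat\theta)$. We need $\mathbb EF(\hat\theta)$ to accuracy $\sqrt n\,h^2$, which is at least $n^{-3/2}$.

For $j\ge1$ we have $|F^{(j)}|\lesssim h^{-j}W$. The numbers $\hat\theta$, $G$ and $G/(1+J)$ have the same sign and comparable magnitudes, and $\hat\theta=G/(1+J)+O(G^2)$. Hence
$$
F(\hat\theta)=F(G)-JGF'(G)+J^2\{GF'(G)+\tfrac12G^2F''(G)\}+O(|J|^3+hW(G)).
$$
By (8), the remainder has mean $O(\sqrt n\,h^2)$. By (7) and parts 2–3 of Lemma A.4, the two terms containing $J$ have means bounded by
$$
C\sqrt n\int W(y)(|y|+1/n)\,dy\lesssim\sqrt n\,h^2.
$$

For the first term, Fourier inversion gives
$$
\mathbb EF(G)=\frac1{2\pi}\int\widehat K(h\sqrt\nu\,\xi)\,\operatorname{Im}\big[e^{-i\xi\sqrt\nu\vartheta}\chi(\xi/\sqrt\nu)^\nu\big]\frac{d\xi}\xi .
$$
On the support of the integrand, $\chi(\xi/\sqrt\nu)^\nu$ has modulus $e^{-V\xi^2/2}+O(\nu^{-1}\xi^4e^{-c\xi^2})$. Its argument is $-\xi^3\mathbb Eg^3/(6\sqrt\nu)+O(|\xi|^5\nu^{-3/2})$. Moreover, $\widehat K(h\sqrt\nu\xi)=1+O(nh^2\xi^2)$. It follows that
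$$
\mathbb EF(G)=-\frac1{\sqrt{2\pi V}}\Big(\sqrt\nu\,\vartheta+\frac{\mathbb Eg^3}{6V\sqrt\nu}\Big)+O(\sqrt n\,h^2),
$$
which proves (10).

*Completing the proof.* The regression removes $A$. One update therefore returns
$$
(I-\hat MM^{-1})\vartheta+O(h^2)+\hat M(\hat\beta-\mathbb E\hat\beta), \tag{11}
$$
where the expectation is conditional on the earlier folds. By (9), the powers of $1+n\|\vartheta\|$ in the constants have bounded moments.

If $d\ge2$, the first term of (11) is $O(n^{-3/2})=O(h^2)$ in $L^2$. From (8), $\|\hat\theta\|\asymp\|G\|$ and $\sigma_i\lesssim h$, we get $\mathbb E\|Y_i\|^2\lesssim h^{-2}(h\sqrt n)^{-d}$. The last term of (11) thus has second moment at most
$$
\frac{C}{mn^2h^2(h\sqrt n)^d}=Ch^4.
$$
Since $h^4=n^{-2}(n/m)^{4/(d+6)}$, this proves (b).

If $d=1$, then $|Y_i|\lesssim\sqrt n$, so the last term of (11) is $O(N^{-1/2})$ in every $L^k$. The first update has error $O(n^{-3/2}+h^2+N^{-1/2})$ in every $L^k$. This is $O(1/n)$, so (11) applies again. The second update has error $O(n^{-2}+h^2+N^{-1/2})$ in $L^2$, which proves (a). ∎

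The remaining proofs use Le Cam's two-point bound. If two transcript laws have total variation distance at most $1/2$ and their minimizers are at distance $\tau$, every rule has MSE at least $c\tau^2$ under one of them. A one-dimensional construction extends to any $d$ by appending independent coordinates with quadratic loss and uniform data, identical under both hypotheses.

**Proof of Theorem 3.3.** Taking $p=1$ in (3) gives $\Lambda\ge1/N_\mu$. Now let $p$ be the minimizer. Either $\sum_jp_j^2\ge1/(4s)$, or $p(1/n_i)\ge1/2$ for all $i$. In both cases $\Lambda\le4s$.

Apply Lemma A.3 with an integer $r\ge\max(s,a+2)$. Under the first hypothesis, take $\theta_0=0$ and $b=0$. Under the second, take
$$
\theta_0=\varepsilon\sqrt\Lambda,\qquad b_j=\varepsilon\sqrt\Lambda\,p_j.
$$
By (3), $\sum_jb_j^2\le\varepsilon^2$, so this is allowed for a small constant $\varepsilon$.

The fits are bounded, so (5) also bounds their Wasserstein-1 distance from the Gaussian approximation by $Cn_i^{-r}$. Adding the privacy noise turns this into a total variation bound $Cn_i^{-r}/\sigma_i\lesssim n_i^{1-r}$. These errors sum to $O(1/n)$.

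It remains to compare two products of Gaussian laws. Their variances are $1/n_i+\sigma_i^2\ge v_i$, and their means differ by $\varepsilon\sqrt\Lambda\,p(1/n_i)$. By (3), their Kullback–Leibler divergence is at most $\varepsilon^2/2$. Pinsker's inequality and Le Cam's bound give $\mathcal R_s\gtrsim\Lambda$. The final claim follows by taking $a=s-1$ and using Theorem 3.1. ∎

**Proof of Theorem 3.4.** We perturb two problems with different Hessians, so that the leading changes in the density of $\hat\theta$ agree but the minimizers do not.

Let $u=(n^{s-1}/m)^{1/(2s+d+2)}\le1$ and $h=c_1u/\sqrt n$, with $c_1$ small. For $k\in\{1,2\}$, put
$$
H_k=\operatorname{diag}(k,1,\dots,1),\qquad \Delta_k=\operatorname{div}(H_k^{-1}\nabla).
$$
Choose a smooth $f$, supported in the unit ball, that equals $z_1z_2^2/2$ near $0$. Define
$$
\rho\big((k,U),\theta\big)=\tfrac12\theta^\top H_k\theta-U^\top H_k\theta+\varepsilon h^{s+1}(\Delta_{3-k}f)(\theta/h).
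$$
Under hypothesis $k$, the label is always $k$ and $U$ is uniform on $[-1,1]^d$. Assumptions 1–3 hold for small $\varepsilon$. The gradient is $H_k\{\theta+\psi_k(\theta)-U\}$, where
$$
\psi_k(\theta)=\varepsilon h^s(H_k^{-1}\nabla\Delta_{3-k}f)(\theta/h).
$$
On a ball of radius $ch$ around $0$, we have $\psi_k=\varepsilon h^se_1/k$. For small $\varepsilon$, the minimizers are therefore $-\varepsilon h^se_1/k$, at distance $\varepsilon h^s/2$. Because $\Delta_1$ and $\Delta_2$ commute,
$$
\operatorname{div}\psi_1=\operatorname{div}\psi_2. \tag{12}
$$

Let $p_\nu$ be the density of the mean of $\nu$ copies of $U$. Under hypothesis $k$, the fit has density
$$
p_\nu(\theta+\psi_k(\theta))\det(I+\nabla\psi_k(\theta)).
$$
The two densities agree for $\|\theta\|>h$. Fourier inversion and symmetry give $p_\nu(0)\asymp\nu^{d/2}$, $\nabla p_\nu(0)=0$ and $\|\nabla^2p_\nu\|\lesssim\nu^{d/2+1}$. For small $c_1$ and $\|y\|\le2h$, it follows that $p_\nu(y)\asymp n^{d/2}$ and $\|\nabla\log p_\nu(y)\|\lesssim nh$.

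By (12), the determinants differ by $O(\varepsilon^2h^{2s-2})$. We have $h^{2s-2}\lesssim nh^{s+1}$. This is immediate for $s\ge3$, and for $s=2$ it follows from $m\le n^{(d+8)/2}$. The density ratio is thus $1+O(\varepsilon nh^{s+1})$ on a set of probability $O((h\sqrt n)^d)$, and equals $1$ elsewhere. Each client's chi-squared divergence is at most
$$
C\varepsilon^2(nh^{s+1})^2(h\sqrt n)^d\lesssim\varepsilon^2n^{1-s}u^{2s+d+2}=\varepsilon^2/m.
$$
Adding privacy noise cannot increase it. For small $\varepsilon$, Le Cam's bound gives $\mathcal R_s\gtrsim h^{2s}\asymp n^{-s}u^{2s}$. ∎

**Proof of Theorem 3.5.** Let $\psi_\pm(y)=y\pm h^2\cos(y/h)$ and
$$
\rho'\big((\pm,U),\theta\big)=\psi_\pm^{-1}(\theta)-U,
$$
where $U$ is uniform on $[-1,1]$ and the sign is fixed by the hypothesis. For small $h$, Assumptions 1–3 hold with $s=2$. The fit is $\psi_\pm(\bar U)$ and the minimizer is $\pm h^2$. We use the bound
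$$
|\mathbb Ee^{it\bar U}|=\Big|\frac{\sin(t/\nu)}{t/\nu}\Big|^\nu\le\exp\{-c\min(t^2/\nu,\nu)\}. \tag{13}
$$

(a) Take $h=1/(Bn\mu\sqrt{\log n})$ with $B$ a large constant. The characteristic functions of $T_i$ under the two hypotheses differ in modulus by
$$
2e^{-\sigma_i^2t^2/2}\,\big|\mathbb E\big[e^{it\bar U}\sin\{th^2\cos(\bar U/h)\}\big]\big|.
$$
For $|t|\le1/(2h)$, expand $y\mapsto\sin(th^2\cos y)$ in its Fourier series. The series has no constant term, and the absolute values of its coefficients have a bounded sum. Every resulting frequency $t+j/h$ has magnitude at least $1/(2h)\ge B\sqrt{n\log n}/2$. By (13), the difference is $O(n^{-cB^2})$. For $|t|>1/(2h)$, the Gaussian factor applies, since $\sigma_i/h\gtrsim B\sqrt{\log n}$.

By Fourier inversion, the two densities differ uniformly by at most $n^{-a-1}$ when $B$ is large. Their mass outside $[-3,3]$ is exponentially small in $n$. The transcript laws are therefore within $O(1/n)$ in total variation, and $\mathcal R_2\gtrsim h^4$.

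(b) Take the $+$ hypothesis with $h=1/(B\sqrt{n\log n})$. For large $B$, (13) gives $|\mathbb ET_i|\le n^{-a-2}$. Also $\operatorname{Var}T_i\gtrsim1/n$, since $\psi_+'\ge1/2$.

If $\sum_iw_i^2>1$, the variance of $\sum_iw_iT_i$ is at least $c/n$. Otherwise its mean has magnitude at most $\sqrt m\,n^{-a-2}\le h^2/2$, while $\theta_0=h^2$. In either case the MSE is at least $ch^4$. ∎
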